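# When Link Failures Stabilize Split Federated Learning: An Exact Criterion for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) loses activations, gradients and client-side models on unreliable links, and its known convergence bound worsens with each kind of loss. However, that bound assumes uniformly bounded curvature, which ReLU networks do not have. We ask whether making the links more reliable can destroy convergence, and show that it can. For bias-free ReLU networks of any depth and width, we assign an explicit margin to each block of weights at a nondegenerate minimizer. If all margins are positive, SFL with learning rate $\gamma$ converges locally to excess loss $\tilde O(\gamma)$. If one margin is negative, SFL started at a suitable rescaling of the minimizer reaches an excess loss independent of $\gamma$ within $O(\gamma^{-2}\log(1/\gamma))$ rounds. All three kinds of failure raise the margins. For randomly partitioned data, the criterion becomes one inequality that involves neither the architecture nor the loss. We also give an aggregation rule that is stable at all failure rates.

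## I. Introduction

SFL trains the first layers of a network on devices and the remaining layers on an edge server [2]. Wei et al. [1] study it under uploading, downloading and aggregation failures, with probabilities $p_i$, $\varphi_i$ and $a_i$ for client $i$. Each surviving update is divided by its success probability. Their bound on the gradient norm increases with all three probabilities, and they choose client sampling and cut layers to minimize it.

However, a ReLU neuron can shrink its incoming weights and enlarge its outgoing weights without changing the network function. Every minimizer therefore belongs to an unbounded family of equivalent minimizers, some of them arbitrarily sharp. A fixed smoothness constant describes training only if the algorithm does not drift far along this family. This suggests a question: *can SFL lose a minimizer on perfect links and keep it on unreliable ones?*

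Two effects compete. Averaging diverged client copies shrinks weights, while update noise, including failure noise, enlarges them. The **main challenge** is to decide this competition in a deep network, where the neuron scales are coupled and must be followed until the sharpness is of order $1/\gamma$. Our contributions are as follows.

- We give a stability criterion for arbitrary depth, width, sampling probabilities, failure probabilities and client-specific cuts. It is exact except on its boundary (Theorems 1 and 2).
- Suppose that many clients hold $D$ randomly assigned samples each and share the same failure probabilities. With $K$ sampled clients, batch size $b$ and aggregation interval $I$, the criterion becomes
$$
(I-1)(1-p)(1-\varphi)\big(K(1-a)-1\big)<1+\frac{D-1}{b}. \tag{1}
$$
- We show that a norm-preserving aggregation rule removes the instability with no extra communication (Theorem 3).

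Section II discusses earlier work and Section III gives the model. Section IV states the criterion, Section V the remedy, and Section VI a worked example. Section VII concludes, and the appendices contain the longer proofs.

## II. Related Work

**Convergence analysis of SFL.** Existing analyses cover heterogeneous data [3], client-specific cuts [4], transmission failures [1], [5] and changing cuts [6]. They work with fixed smoothness constants. Our results do not contradict them, since we identify when training leaves every region in which such constants are valid.

**Rescaling symmetry.** Gradient flow conserves the difference between a neuron's squared incoming and outgoing norms [7]. The closest work to ours is that of Ziyin et al. [8], [9], who show that SGD noise drives this difference to an equilibrium. Their mechanism is the positive term in our margin. They do not treat local copies or link failures. The convex function in Appendix B also underlies equi-normalization [10].

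**Local updates.** Second-order expansions show that local steps reward disagreement between client gradients [11], [12]. This is the negative term in our margin. Gu et al. [13] derive the slow motion of local SGD along a manifold of minima. We need estimates that remain valid as the iterates escape to infinity. For these we borrow the normalized margin of Lyu and Li [14] and the idea of asymptotic critical values [15].

We know of no earlier stability criterion of this kind for SFL on deep networks, or proof that link failures can restore its convergence.

## III. Preliminaries and System Model

### A. Network and Objective

The network has $L\ge2$ fully connected layers, $H$ hidden ReLU neurons and no biases. Client $i\in\{1,\dots,N\}$ holds a finite dataset with mean loss $f_i$. The objective is $f=\sum_i m_if_i$, where $m_i>0$ and $\sum_i m_i=1$.

Merge all input and output units into one vertex $0$. A *block* $e$ consists of all weights with the same tail and head. It is thus the incoming vector of a neuron in the first hidden layer, the outgoing vector of one in the last, or a single weight between hidden layers. The blocks form the edge set $\mathcal E$ of a strongly connected graph. Its simple directed cycles, which we call *routes*, have length $L$.

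Let $\delta_e\in\mathbb R^H$ have entry $+1$ at the head of $e$ and $-1$ at its tail, with vertex $0$ omitted. For $\lambda\in\mathbb R^H$, put $\partial_e\lambda=\langle\delta_e,\lambda\rangle$ and define
$$
(T_\lambda w)_e=\exp(\partial_e\lambda/2)\,w_e,\qquad x_e=\|w_e\|^2,\qquad Q=\sum_e x_e\delta_e .
$$
The *rescaling* $T_\lambda$ preserves the network function. Hence every sample gradient $g$ at $w$ satisfies
$$
\sum_e\langle w_e,g_e\rangle\,\delta_e=0. \tag{2}
$$

### B. Training Process

We follow Algorithm 1 of [1]. Client $i$ runs its first $L_c^i\ge1$ layers on its device, and $L_c=\max_iL_c^i<L$. Blocks in the first $L_c$ layers are *local*, and the others are *common*. Set $(\varphi_{ie},a_{ie})=(\varphi_i,a_i)$ if $e$ is on device $i$, and $(0,0)$ otherwise. All failure probabilities are known and less than one.

A *period* has $I$ rounds. At its start, clients $i_1,\dots,i_K$ are drawn independently with probabilities $q_i>0$. Draw $j$ receives a copy $w_j^0=w$ and the weight $\pi_j=m_{i_j}/(Kq_{i_j})$. We let repeated draws of one client run independently, whereas [1] reuses one update.

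In round $t$, draw $j$ of client $i$ computes a gradient $g_j^t$ at $w_j^{t-1}$ from $b$ samples drawn with replacement. The multiplier $\omega_{je}^t$ equals $1/((1-p_i)(1-\varphi_{ie}))$ if the transmissions needed to update $e$ succeed, and zero otherwise. With $d_{je}^t=-\gamma\omega_{je}^tg_{je}^t$, the update is
$$
w_{je}^t=w_{je}^{t-1}+\begin{cases}d_{je}^t,&e\text{ local},\\ \sum_k\pi_kd_{ke}^t,&e\text{ common}.\end{cases}
$$
After $I$ rounds, the local blocks are aggregated:
$$
w_e^+=w_e+\sum_j\pi_j\chi_{je}\,(w_{je}^I-w_e). \tag{3}
$$
Here $\chi_{je}=1/(1-a_{ie})$ if the copy arrives, and zero otherwise. All transmissions and mini-batches are independent. We write $w^n$ for the model after $n$ periods.

## IV. Stability Analysis

### A. Assumptions and One-Period Drift

Fix a local minimizer $w^*$ of $f$ and let $F=f-f(w^*)$.

**Assumption 1 (Regularity and noise).** Every sample loss is $C^2$ near $w^*$. For every block, $w_e^*\ne0$ and some sample has a nonzero gradient in that block at $w^*$.

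**Assumption 2 (Nondegeneracy).** The kernel of $\nabla^2f(w^*)$ is exactly the tangent space of the orbit $\{T_\lambda w^*\}$.

For example, take a scalar-output network with nonzero blocks, and finitely many inputs at which no preactivation vanishes. Suppose the Jacobian of the outputs annihilates only rescaling directions. Give each input the two labels "output $\pm1$" and use squared loss. Then both assumptions hold.

Constants $c,C$ and implied constants may depend on the network, the data, $w^*$ and the system parameters. They do not depend on $\gamma$, $\lambda$ or the number of periods.

Let $P$ be the projection onto the normal space of the orbit at $w^*$. By the inverse function theorem, $w^*+u$ is, for small $u$, a rescaling of $w^*+h$ with $h$ normal. Together with Assumption 2, this gives
$$
h=Pu+O(\|u\|^2),\qquad F(w^*+h)\asymp\|\nabla f(w^*+h)\|^2\asymp\|h\|^2. \tag{4}
$$

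At $w^*$, let $\zeta_{ie}=\|\nabla_ef_i\|$, and let $G_{ie}^2$ be the second moment of client $i$'s mini-batch gradient in block $e$. The **margin** of a local block is
$$
B_e=\sum_i\frac{m_i^2}{Kq_i(1-a_{ie})}\left[\frac{G_{ie}^2}{(1-p_i)(1-\varphi_{ie})}+(I-1)\zeta_{ie}^2\right]-(I-1)\sum_im_i\zeta_{ie}^2. \tag{5}
$$
The margin of a common block is $B_e=\sum_i m_i^2G_{ie}^2/(Kq_i(1-p_i))>0$. Put $x_e^*=\|w_e^*\|^2$ and $\beta_e=IB_ex_e^*$. The *effective learning rate* is $\eta=\gamma/\min_ex_e$.

**Lemma 1.** Let $w=T_\lambda(w^*+h)$, and suppose $\rho=\|h\|+\eta$ is sufficiently small. After one period, $w^+=T_\lambda(w^*+h+\Delta)$, where
$$
\|\Delta_e\|\le C\gamma/x_e,\qquad |x_e^+-x_e|\le C\gamma, \tag{6}
$$
$$
\mathbb E\Delta_e=-\gamma I\exp(-\partial_e\lambda)\big(\nabla_ef(w^*+h)+O(\eta)\big), \tag{7}
$$
$$
\mathbb E[Q^+-Q]=\gamma^2\sum_e\frac{\beta_e+O(\rho)}{x_e}\,\delta_e. \tag{8}
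$$

*Proof.* See Appendix A.

### B. The Stability Criterion

Assumptions 1 and 2 are in force from now on.

**Theorem 1 (Stability).** Suppose every margin is positive. There are $r,c,C>0$ such that the following holds for each $\lambda$ and all sufficiently small $\gamma$. Let $w^0=T_\lambda w$ with $\|w-w^*\|\le r$. Let $R\ge1$ and $\ell=\log^C(R/\gamma)$ satisfy $\gamma\ell\le c$. Then, with probability at least $1-\gamma$,
$$
F(w^n)\le 2\exp(-\gamma n/\ell)\,F(w^0)+\gamma\ell\qquad\text{for all }n\le R .
$$

*Proof.* See Appendix C.

**Theorem 2 (Instability).** Suppose some margin is negative, and let $\alpha\in(0,1)$. There are $c_\alpha,C_\alpha>0$ with the following properties.

1. There is a rescaling $w^0$ of $w^*$ such that, for all sufficiently small $\gamma$,
$$
\Pr\big[F(w^n)\ge c_\alpha\text{ for some }n\le C_\alpha\gamma^{-2}\log(1/\gamma)\big]\ge1-\alpha .
$$
2. Suppose some hidden neuron has only negative incoming margins and only positive outgoing margins. Then the same holds from every rescaling of $w^*$, with $\gamma^{-L}$ in place of $\gamma^{-2}$.

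*Proof.* See Appendix D.

Neither the starting point nor the level $c_\alpha$ depends on $\gamma$. Thus the sign of $\min_eB_e$ decides whether all rescalings of $w^*$ last for $\exp(\gamma^{-c})$ rounds, or some are lost within $\tilde O(\gamma^{-2})$ rounds.

**Corollary 1.** Suppose $q_i=m_i$, and all clients have the same cut and the same $p,\varphi,a$. Let $\sigma_e^2$ be the second moment at $w^*$ of the block-$e$ gradient of one sample from the $m$-weighted pooled data. Let $D_e=\sigma_e^2/\sum_im_i\zeta_{ie}^2\in[1,\infty]$. Then the margin of a local block has the sign of
$$
1+\frac{D_e-1}{b}-(I-1)(1-p)(1-\varphi)\big(K(1-a)-1\big).
$$

*Proof.* Substitute $\sum_im_iG_{ie}^2=\sigma_e^2/b+(1-1/b)\sum_im_i\zeta_{ie}^2$ into (5). ∎

**Corollary 2 (Random partition).** In the setting of Corollary 1, let $m_i=1/N$. Replicate a fixed dataset to obtain $ND$ samples, and deal them uniformly at random, $D$ per client. Let $N\to\infty$ with $D$ fixed. With probability tending to one, Theorem 1 applies if (1) holds, and both parts of Theorem 2 apply if the reverse strict inequality holds.

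*Proof.* The partition does not change $f$, $w^*$ or $\sigma_e$. The datasets of any two clients converge in law to two independent i.i.d. samples of size $D$. Since $\nabla f(w^*)=0$, the bounded exchangeable variables $\zeta_{ie}^2$ have means tending to $\sigma_e^2/D$ and covariances tending to zero. Hence $D_e\to D$ in probability. If (1) is reversed, every neuron at the cut has the signs required in part 2. ∎

**Insight 1:** Every margin is nondecreasing in $p_i$, $\varphi_i$ and $a_i$. Failures cannot make a stable minimizer unstable, but repairing a link can. For $I=1$, all margins are positive.

**Insight 2:** In (1), uploading and downloading failures only multiply the admissible value of $I-1$ by a constant. Aggregation failures can do more. Every interval is stable exactly when $K(1-a)\le1$, that is, when at most one client model arrives on average.

**Insight 3:** The first sum in (5) is proportional to the variance of the aggregated update. Sampling that reduces this variance therefore reduces the margin. Moving one client's layer to the server while $L_c$ stays fixed has the same effect, since it removes failure noise and keeps the drift.

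## V. Solution Approach

The Fed server could restore stability by discarding models on purpose, but this adds variance. It can instead remove the negative term of (5). After computing (3), it multiplies each local block by the positive scalar that makes
$$
\|w_e^+\|^2=\|w_e\|^2+\sum_j\pi_j\chi_{je}\big(\|w_{je}^I\|^2-\|w_e\|^2\big). \tag{9}
$$
The step is skipped if no such scalar exists. It uses only the models already received. Related corrections for shrinkage under averaging have been applied to update vectors [17] and to activations [18].

**Theorem 3.** With the correction (9), the conclusion of Theorem 1 holds for all $I$, $K$, $b$, sampling probabilities, cuts and failure probabilities.

*Proof.* Let $u_j=w_{je}^I-w_e$. The right side of (9) exceeds the uncorrected squared norm by
$$
\sum_j\pi_j\chi_{je}\|u_j\|^2-\Big\|\sum_j\pi_j\chi_{je}u_j\Big\|^2=O(\gamma^2/x_e).
$$
For small $\rho$, the scalar therefore exists and equals $1+O((\gamma/x_e)^2)$. Hence (6) and (7) remain true. With $A_e$ as in Appendix A, identity (11) becomes
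$$
\mathbb E[x_e^+-x_e]=2\mathbb EA_e+\mathbb E\sum_{j,t}\pi_j\|d_{je}^t\|^2 .
$$
So (8) holds with the local margins $\sum_im_iG_{ie}^2/((1-p_i)(1-\varphi_{ie}))>0$. Appendix C uses the algorithm only through (6)–(8). ∎

## VI. Performance Evaluation

We report no training experiments, and instead evaluate (1). We take $K=5$ and $b=32$ from [1], and $D=500$, the local dataset size when CIFAR-10 is divided among 100 clients.

| $p=\varphi=a$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|---|
| Largest stable $I$ | 5 | 9 | 24 | 104 | unlimited |

One pass over a local dataset takes about 16 rounds. By (1), aggregating once per pass is unstable on perfect links and stable when each transmission fails with probability $0.4$. These figures concern networks that satisfy our assumptions, which exclude the ResNet models used in [1].

## VII. Conclusion

The stability of a nondegenerate ReLU minimizer under SFL is decided by its smallest margin, and link failures raise the margins. Norm-preserving aggregation gives stability without relying on failures. Theorem 2 shows that the loss reaches a fixed level, but does not describe the run afterwards. Zero margins, hidden-layer biases, normalization layers and the degenerate minima of overparameterized networks remain open.

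## Appendix A: Proof of Lemma 1

Apply $T_{-\lambda}$ to all copies. They then follow the same algorithm from $w^*+h$, with the learning rate in block $e$ equal to
$$
\gamma_e=\gamma\exp(-\partial_e\lambda)=(\gamma x_e^*/x_e)(1+O(\|h\|)).
$$
All multipliers are bounded. By induction over the $I$ rounds, each copy moves by $O(\gamma_e)$ in block $e$ and stays where the losses are $C^2$. This gives (6). Each gradient is within $O(\eta)$ of its value at $w^*+h$. Since $\omega$ and $\chi$ have mean one and the sampling weights are unbiased, (7) follows.

Return to the original coordinates and put $A_e=\sum_{j,t}\pi_j\langle w_{je}^{t-1},d_{je}^t\rangle$. Averaging over $\omega$ and applying (2) to each copy gives $\sum_e\mathbb E[A_e]\delta_e=0$. For a common block,
$$
x_e^+-x_e=2A_e+\sum_t\Big\|\sum_j\pi_jd_{je}^t\Big\|^2. \tag{10}
$$
For a local block, use $w_e=w_{je}^{t-1}-\sum_{s<t}d_{je}^s$ in (3) to get
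$$
\mathbb E[x_e^+-x_e]=2\mathbb EA_e+\mathbb E\Big\|\sum_{j,t}\pi_j\chi_{je}d_{je}^t\Big\|^2-2\,\mathbb E\sum_j\pi_j\sum_{s<t}\langle d_{je}^s,d_{je}^t\rangle. \tag{11}
$$

In the quadratic terms, replace each gradient by its value at $T_\lambda w^*$. The error is $O(\rho\gamma\gamma_e)$. The $K$ draws now contribute independent terms of mean zero, because $\nabla f(w^*)=0$. Given $i_j=i$, for $s\ne t$,
$$
\mathbb E\|d_{je}^t\|^2=\frac{\gamma\gamma_eG_{ie}^2}{(1-p_i)(1-\varphi_{ie})},\qquad \mathbb E\langle d_{je}^s,d_{je}^t\rangle=\gamma\gamma_e\zeta_{ie}^2,\qquad \mathbb E\chi_{je}^2=\frac1{1-a_{ie}}.
$$
In both (10) and (11), the quadratic terms therefore have total mean $\gamma\gamma_e(IB_e+O(\rho))$. Summing against $\delta_e$ proves (8). ∎

## Appendix B: Geometry of the Orbit

The next lemma shows that $Q$ determines the scale of every block.

**Lemma 2.** For every $Q\in\mathbb R^H$ there is a unique $\mu$, smooth in $Q$, such that $y_e=x_e^*\exp(\partial_e\mu)$ satisfies $\sum_ey_e\delta_e=Q$. Put $S=\sum_ey_e$ and $\mathcal L=\sum_ey_e\delta_e\delta_e^\top$. Then
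$$
c\le S\le C(1+\|Q\|),\qquad y_e\ge cS^{1-L},\qquad \|\mathcal L^{-1}\|\le CS^{L/2-1}. \tag{12}
$$
Moreover, suppose $Q=\sum_ex_e\delta_e$, where $|\log(x_e/x_e^*)-\partial_e\lambda|\le\rho$ for some $\lambda$ and all $e$. Then $|\log(y_e/x_e)|\le|\mathcal E|\rho$ for all $e$.

*Proof.* As a function of $\mu$, $S$ has gradient $\sum_ey_e\delta_e$ and positive definite Hessian $\mathcal L$. Strong connectivity gives $\max_e\partial_e\mu\ge c\|\mu\|$, so $S$ grows superlinearly. Its gradient is therefore a diffeomorphism of $\mathbb R^H$.

The product of $y$ along a route is constant. This gives $S\ge c$ and $y_e\ge cS^{1-L}$. Decompose the flow $y$ into paths of total weight at most $\|Q\|_1$ and at most $|\mathcal E|$ routes. Each route contains an edge with $y_e\le C$, so $S\le C(1+\|Q\|)$.

Every cut of the graph is crossed at least twice by some route. Two such edges have product at least $cS^{2-L}$. Hence the edges with $y_e\ge cS^{1-L/2}$ connect all vertices, which bounds $\mathcal L^{-1}$.

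Finally, $y-x$ is a circulation. Any edge with $y_e\ne x_e$ lies on a cycle that traverses edges forward where $y>x$ and backward where $y<x$. The signed sum of $\log(y/x)$ along this cycle is the sum of its absolute values. The potentials $\mu$ and $\lambda$ cancel in that sum, leaving at most $|\mathcal E|\rho$. ∎

In the setting of Lemma 1, apply the last assertion to convex combinations of $x$ and $x^+$. It shows that $y_e=x_e(1+O(\rho))$ on the whole segment from $Q$ to $Q^+$. In particular,
$$
\mathbb E[Q^+-Q]=\gamma^2\sum_e\frac{\beta_e+O(\rho)}{y_e}\,\delta_e,\qquad\|Q^+-Q\|\le C\gamma. \tag{13}
$$
Below, $h_n$ is the normal coordinate of $w^n$, updated after each period by (4). Expectations of increments are conditional on the past.

## Appendix C: Proof of Theorem 1

Let $U$ be the convex conjugate of $\mu\mapsto S$. Then $\nabla U(Q)=\mu$, $\nabla^2U=\mathcal L^{-1}$ and $U\ge\|Q\|-C$. Put $M=\log^2(R/\gamma)$, so that $U_0\le M$ for small $\gamma$. Fix a small $r_1$, and let $\tau$ be the first period with $U_n>3M$ or $\|h_n\|>r_1$.

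Before $\tau$, Lemma 2 gives
$$
\max_ex_e\le CM,\qquad \eta\le C\gamma M^{L-1},\qquad\|\mu\|\le C\log M .
$$
Take the exponent in $\ell$ large, and $r_1$ and $c$ small. Then Lemma 1 applies before $\tau$, and each coefficient $\beta_e+O(\rho)$ is at least $\beta_e/2$.

*The scales stay moderate.* We have $\|\mathcal L^{-1}\|\le C/y_{\min}$. Taylor's formula and (13) give
$$
\mathbb E[U^+-U]\le\gamma^2\left[\sum_e(\beta_e+O(\rho))\frac{\log(y_e/x_e^*)}{y_e}+\frac C{y_{\min}}\right].
$$
Every summand is bounded above. When $y_{\min}$ is small, its summand is at most $-c\log(1/y_{\min})/y_{\min}$. So the drift is at most $-\gamma^2$ once $y_{\min}$ is below a fixed constant. Otherwise the route products bound $y$, and hence $U$. For small $\gamma$, the drift is therefore at most $-\gamma^2$ whenever $U>M$. Also $|U^+-U|\le C\gamma\log M$.

Suppose $U$ passes $3M$. During the final $j$ periods that start above $M$, its martingale part must gain at least $M+\gamma^2j$. For fixed endpoints, Azuma's inequality bounds the probability of this by
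$$
\exp\left(-\frac{(M+\gamma^2j)^2}{Cj\gamma^2\log^2M}\right)\le\exp\left(-\frac{cM}{\log^2M}\right).
$$
The sum over at most $R^2$ pairs of endpoints is below $\gamma/2$ for small $\gamma$.

*The loss contracts.* By (4), (6) and (7), before $\tau$,
$$
\mathbb E[F^+-F]\le-\frac{c\gamma}MF+C\eta^2,\qquad|F^+-F|\le C(\eta\sqrt F+\eta^2).
$$
Let $Y=\sqrt{F+\gamma}$. Concavity of the square root gives
$$
Y_{n+1}\le(1-c\gamma/M)Y_n+\gamma^{3/2}M^C+\xi_n ,
$$
where the $\xi_n$ are martingale differences bounded by $\gamma M^C$. Set $\xi_n=0$ from $\tau$ on. After unrolling the recursion, the squared bounds on the martingale terms sum to at most $\gamma M^C$. By Azuma's inequality, outside an event of probability $R\exp(-M)\le\gamma/2$,
$$
Y_n\le\exp(-c\gamma n/M)\,Y_0+\sqrt\gamma\,M^C\qquad\text{for all }n\le\min(R,\tau). \tag{14}
$$
If $r$ and $\gamma\ell$ are small, (4) and (14) keep $\|h_n\|\le r_1$. Hence $\tau>R$ outside the two exceptional events. Squaring (14) proves the theorem. ∎

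## Appendix D: Proof of Theorem 2

Fix a small $\eta_1$, depending on $\alpha$. Put $r=c_1\eta_1/3$, where $c_1\le1$ is the constant in Step 1. Let $\tau_1$ be the first period with $\|h_n\|>r$ or $\eta\ge\eta_1$. Before $\tau_1$ we have $\rho\le2\eta_1$ and $x_e\ge\gamma$. The route products then give $S\le C\gamma^{1-L}$, up to and including time $\tau_1$.

### Step 1: A large effective learning rate raises the loss

By (6), $1/\eta$ changes by at most $C$ per period. So if $\|h\|\le r$ at time $\tau_1$, then $\eta\in[\eta_1/2,2\eta_1]$ for the next $\lfloor c/\eta_1\rfloor$ periods, or until $\|h\|>r$.

In any such period, choose a sample whose gradient $g$ at $w^*$ is nonzero in the block with the smallest $x_e$. With probability at least a fixed $c_2>0$, all draws select the client holding that sample, all mini-batches contain only that sample, and all transmissions succeed. On this event,
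$$
\Delta_e=-\gamma_e\kappa_e\big(g_e+O(\rho)\big)
$$
with constants $\kappa_e>0$. By (2), $g$ is normal to the orbit. Hence $\|P\Delta\|\ge|\langle\Delta,g\rangle|/\|g\|\ge c_1\eta_1$. By (4), $\|h^+\|\ge c_1\eta_1-r-C\eta_1^2>r$.

Choose $\eta_1$ so small that $(1-c_2)^{\lfloor c/\eta_1\rfloor}\le\alpha/3$. When $\|h\|$ first exceeds $r$, it is still $O(\eta_1)$, so (4) gives $F\ge cr^2=:c_\alpha$. It remains to bound $\tau_1$ with probability $1-2\alpha/3$.

### Step 2: Proof of part 2

Let $k$ be the given neuron. Any incoming block $e$ and outgoing block $e'$ lie on a common route. Before $\tau_1$, this gives $x_ex_{e'}\le C\gamma^{2-L}$. By (8) and the assumed signs,
$$
\mathbb E[Q_k-Q_k^+]\ge c\gamma^2\sum_{e\text{ incident to }k}\frac1{x_e}\ge c\big(\gamma^L|Q_k|+\gamma^{L/2+1}\big).
$$
Thus $X=-\gamma^{L/2-1}Q_k$ has drift at least $c\gamma^L(1+|X|)$ and increments at most $C\gamma^{L/2}$. For a large constant $A$, the drift of $\operatorname{arsinh}(X/A)$ is at least
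$$
\gamma^L(c/A-C/A^2)\ge c'\gamma^L .
$$
This function is $O(\log(1/\gamma))$ up to $\tau_1$. Optional stopping gives $\mathbb E\tau_1\le C\gamma^{-L}\log(1/\gamma)$, and Markov's inequality finishes part 2.

### Step 3: A normalized potential

For part 1, regard the following as functions of $Q$:
$$
\Psi=-\sum_e\frac{\beta_e}{y_e},\qquad V=\sum_e\frac{\beta_e}{y_e}\delta_e,\qquad\Lambda=\frac\Psi{S^{L-1}},\qquad Z=V-(L-1)\frac\Psi SQ .
$$
By (12), $\Lambda$ is bounded. Write $\langle u,v\rangle_*=u^\top\mathcal L^{-1}v$. Since $d\log y_e=\langle\delta_e,dQ\rangle_*$,
$$
d\Psi=\langle V,dQ\rangle_*,\qquad dS=\langle Q,dQ\rangle_*,\qquad d\Lambda=S^{1-L}\langle Z,dQ\rangle_* . \tag{15}
$$

Let $\mathcal R$ be a route through $e$, so that $1/y_e\asymp\prod_{e'\in\mathcal R\setminus e}y_{e'}$. By Cauchy–Schwarz, every $u\in\mathbb R^{\mathcal E}$ satisfies
$$
\frac1{y_e}\Big|\sum_{e'\in\mathcal R\setminus e}u_{e'}\Big|\le CS^{L-3/2}\Big(\sum_{e'}y_{e'}u_{e'}^2\Big)^{1/2}. \tag{16}
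$$
Take $u=\partial\psi$ for arbitrary $\psi\in\mathbb R^H$. This vector sums to zero along $\mathcal R$, so
$$
\|\delta_e/y_e\|_*\le CS^{L-3/2}. \tag{17}
$$

We next show that, as $S\to\infty$,
$$
\|Q\|_*^2=S-o(S),\qquad\langle V,Q\rangle_*=(L-1)\Psi+o(S^{L-1}). \tag{18}
$$
Call $e$ *heavy* if $y_e\ge S^{1-1/(2|\mathcal E|)}$. Along any undirected simple cycle, the product of the $y_e^{\pm1}$ is constant, where the signs record orientation. For large $S$, a cycle of heavy edges must therefore have equally many forward and backward edges. So some bounded $\psi$ has $\partial_e\psi=1$ on all heavy edges.

The vector $v=\mathcal L^{-1}Q$ minimizes $\sum_ey_e(\partial_ev-1)^2$, and the minimum is $S-\|Q\|_*^2$. Comparison with $\psi$ shows that this is $o(S)$. Now (16) with $u=\partial v-1$ gives $|\partial_ev+L-1|/y_e=o(S^{L-1})$. Since $\langle V,Q\rangle_*=\sum_e\beta_e\,\partial_ev/y_e$, this proves (18).

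It follows that $\langle Z,Q\rangle_*=o(S^{L-1})$, and so $\langle Z,V\rangle_*=\|Z\|_*^2+o(S^{2L-3})$. Let $\bar d=\mathbb E[Q^+-Q]$. By (13) and (17), $\|\bar d-\gamma^2V\|_*\le C\rho\gamma^2S^{L-3/2}$. Hence (15) gives
$$
d\Lambda[\bar d]=\gamma^2S^{L-2}\big(S^{3-2L}\|Z\|_*^2+O(\rho)+o(1)\big), \tag{19}
$$
$$
d\log S[\bar d]=\gamma^2S^{L-2}\big((L-1)\Lambda+O(\rho)+o(1)\big). \tag{20}
$$

### Step 4: A band in which $\Lambda$ increases

First, $\Lambda$ has a positive limit $\Lambda_\infty$ along some curve with $S\to\infty$. Take a block with negative margin, in layer $l$. Raise $\mu$ at its tail and lower $\mu$ at its head, wherever these are hidden neurons. Its term eventually dominates, so that $\sum_{e\in\text{layer }l}\beta_e/y_e<0$. Now multiply $y$ by $\vartheta^{1-L}$ in layer $l$ and by $\vartheta$ in every other layer. This is a rescaling, and $\vartheta\to\infty$ gives the curve.

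Second, there are $\epsilon>0$ and $0<\Lambda_1<\Lambda_2<\Lambda_\infty$ such that, for all large $S$,
$$
\Lambda\in[\Lambda_1,\Lambda_2]\quad\Longrightarrow\quad\|Z\|_*>\epsilon S^{L-3/2}. \tag{21}
$$
We use a standard fact [16, Ch. 4]. In a semialgebraic family of subsets of the unit ball, the number of connected components is uniformly bounded. Moreover, any two points of a component are joined within it by a piecewise smooth curve of uniformly bounded length.

Apply this to the sets
$$
\mathcal A_{\epsilon,s}=\big\{(\sqrt{y_e/s})_{e\in\mathcal E}:\ S=s,\ \|Z\|_*\le\epsilon s^{L-3/2}\big\}.
$$
They form a semialgebraic family, because each $y_e$ is a monomial in the variables $\exp(\pm\mu_k)$. We have $\|dQ\|_*^2=\sum_e(dy_e)^2/y_e$. So by (15), $\Lambda$ changes by at most $2\epsilon$ per unit length along curves in $\mathcal A_{\epsilon,s}$.

The values of $\Lambda$ on $\mathcal A_{\epsilon,s}$ thus form boundedly many intervals, of total length at most $C\epsilon$. For fixed $\epsilon$, their endpoints are bounded semialgebraic functions of $s$, and so converge as $s\to\infty$. If $C\epsilon<\Lambda_\infty$, the limiting intervals miss a closed subinterval of $(0,\Lambda_\infty)$. This proves (21).

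### Step 5: The noise is of lower order

Differentiate along a straight line in $Q$-space with Euclidean unit direction $u$. Put $\nu=S^{L/2-1}$ and $z_e=(\log y_e)'$. By (12),
$$
|z_e|\le C\nu,\qquad\sum_ey_ez_e^2=\|u\|_*^2\le C\nu .
$$
Differentiating $\sum_ey_ez_e\delta_e=u$ gives $z_e'=-\langle\delta_e,W\rangle_*$, where $W=\sum_ey_ez_e^2\delta_e$. By Cauchy–Schwarz, $\|W\|_*^2\le\sum_ey_ez_e^4\le C\nu^3$. Using (17) and $\|Q\|_*^2\le S$, we obtain
$$
\frac{|\Psi'|}{S^{L-1}}+\frac{|S'|}S\le CS^{-1/2}\nu^{1/2},\qquad\frac{|\Psi''|}{S^{L-1}}+\frac{|S''|}S\le CS^{-1/2}\nu^{3/2}.
$$
Define
$$
J=(\Lambda_2-\Lambda)_+^3+S^{-1/4}.
$$
The bounds above show that $J$ and $\log S$ have Hessians of size $O(S^{3L/4-2})$. By (13), their Taylor remainders over one period are $O(\gamma^2S^{3L/4-2})$.

### Step 6: Proof of part 1

Take $\eta_1$ small and a constant $S_1$ large. Let $\tau$ be the minimum of $\tau_1$ and the first period with $\Lambda<\Lambda_1$ or $S<S_1$.

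Before $\tau$, (19) and (21) show that the first term of $J$ has nonpositive first-order drift. By (20), the second term has first-order drift at most $-c\gamma^2S^{L-9/4}$. This dominates the remainder from Step 5, because $L-9/4>3L/4-2$. So $J$ is a nonnegative supermartingale up to $\tau$. In the same way, $\log S$ has drift at least $c\gamma^2S^{L-2}\ge c\gamma^2$. Since $S\le C\gamma^{1-L}$, optional stopping gives
$$
\mathbb E\tau\le C\gamma^{-2}\log(1/\gamma).
$$

Start on the curve of Step 4, at a point with $\Lambda\ge\Lambda_2$ and $S=S_0$. Then $J_0=S_0^{-1/4}$. If $\tau<\tau_1$, then $J_\tau\ge\min\{(\Lambda_2-\Lambda_1)^3,S_1^{-1/4}\}$. Hence $\Pr[\tau<\tau_1]\le CS_0^{-1/4}$, which is at most $\alpha/3$ for a large $S_0$ independent of $\gamma$.

By Markov's inequality, $\tau_1\le C_\alpha\gamma^{-2}\log(1/\gamma)$ with probability at least $1-2\alpha/3$. Step 1 completes the proof. ∎
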